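# A DILATION PROOF OF BOCK'S MINIMAX THEOREM FOR THE MEAN OF A MULTIVARIATE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Bock showed that Baranchik's estimators of a $p$-variate normal mean, $p>2$, with a suitably reduced shrinkage constant, are minimax under squared error loss for a known nonsingular covariance matrix whose trace is at least twice its largest eigenvalue. We prove this by one linear change of variables. The shrinkage function is only assumed nonnegative, bounded and non-decreasing, and neither chi-square identities nor integration by parts are used. Short proofs are also given of her converse theorems and of her results for a covariance matrix known up to a scale factor.

*Key words and phrases.* Minimax, shrinkage, spherically symmetric, change of variables.

## 1. Introduction and summary

Let $X$ be normal in $\mathbb R^p$, $p>2$, with unknown mean $\theta$ and known positive definite covariance matrix $D$. An estimator $\delta$ has risk

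$$R(\delta,\theta)=E_\theta|\delta(X)-\theta|^2 .$$

It is classical that $X$ is minimax (see [9], Chapter 5), so $\delta$ is minimax exactly when $R(\delta,\theta)\le\operatorname{tr}D$ for all $\theta$. Write $d$ for the largest eigenvalue of $D$, and put

$$\tau=\operatorname{tr}D/d,\qquad Q(x)=x'D^{-1}x,\qquad Q=Q(X).$$

An estimator of the form $h(Q)X$, with $h$ a real Borel function, is called spherically symmetric.

The main theorem of Bock [3], Theorem 2 below, states that $(1-c\,r(Q)/Q)X$ is minimax whenever $r$ is non-decreasing, $0\le r\le1$ and $0\le c\le2(\tau-2)$. For $D=I_p$ this is due to Baranchik [1], and for $D=I_p$, $r\equiv1$ to James and Stein [8]. The converse, Theorem 1, was found by Bock and independently by Brown [5]. It states that for $\tau\le2$ every spherically symmetric minimax estimator equals $X$ a.e.

Bock's proof of Theorem 2 uses two moment formulas for the noncentral chi-square distribution, a Poisson identity, a chi-square identity and a covariance inequality. The shortest proof previously known to us uses Stein's integration by parts identity [11]; see Efron and Morris [6], Lehmann and Casella [9] and, for a recent version, Tan [14]. It differentiates the estimator, and so applies directly only to absolutely continuous $r$. To obtain Bock's statement in that way, one must prove the identity, check that it applies to a vector field that is singular at the origin, and then remove the smoothness assumption. The last step needs an approximation or a Stieltjes version of the identity, since jumps contribute terms of their own (see Tibshirani [15]).

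In Section 2 these steps are replaced by the substitution $x\mapsto x+tDx$. To first order in $t$, it multiplies volume by $1+t\operatorname{tr}D$ and multiplies $Q$ by at most $1+2td$. The difference of the two rates, $\operatorname{tr}D-2d$, is the constant in the theorem. The proof needs no lemma, never differentiates $r$, and takes no limit under an integral sign. Differentiating a change of variables is a familiar way to derive integration by parts formulas (see Bismut [2]), so the method is related to Stein's. The saving comes from using the monotonicity of $r$ first, after which only a rational function of $t$ remains to be differentiated. We have not seen this proof elsewhere.

Section 2 also contains the converse results. They all follow from one bound on the bias, Lemma 1, whose method is not new. It is the information inequality argument of Hodges and Lehmann [7], as used by Stein [10] and Strawderman [13], and by Bock for her Theorem 4. Here it also gives Theorem 1, without her appeal to admissibility in two dimensions, and it shows that the bound $2(\tau-2)$ is sharp for every non-decreasing $r$ with supremum one.

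In Section 3 the covariance matrix is $\sigma^2D$, with $\sigma^2$ unknown and an independent chi-square estimate of it available. That case is reduced to the known case. The theorems are numbered as in [3].

## 2. Known covariance matrix

Write a spherically symmetric estimator as $\delta=(1-w)X$, where $w=w(Q)$. Its risk at $\theta$ is finite if and only if $E[w^2X'X]<\infty$, and then

$$R(\delta,\theta)-\operatorname{tr}D=E[w^2X'X]-2E[w\,X'(X-\theta)].\tag{1}$$

The proof of Theorem 2 uses only (1) and may be read at once.

For the converse results, rotate the axes so that $D=\operatorname{diag}(d_1,\dots,d_p)$ with $d_1=d$. Then $Y=D^{-1/2}X$ is $N(\eta,I_p)$ with $\eta=D^{-1/2}\theta$, and $Q=Y'Y$. If $\delta$ has finite risk everywhere, the function $m(\eta)=E_\eta[wY]$ is smooth and may be differentiated under the expectation (Lemma A, Appendix). It commutes with orthogonal transformations. Hence, with $e_1$ the first coordinate vector,

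$$m(\eta)=b(|\eta|)\,\eta/|\eta|\quad(\eta\ne0),\qquad\text{where } b(s)=E_{se_1}[wY_1].$$

**LEMMA 1.** *If $\delta=(1-w)X$ is minimax, then $0\le s\,b(s)\le2\max(\tau-2,0)$ for all $s>0$.*

**PROOF.** Take $\eta=se_1$. The expectation $E[wY_i(Y_i-\eta_i)]=\partial m_i/\partial\eta_i$ equals $b'(s)$ for $i=1$ and $b(s)/s$ for $i>1$. Since $X'(X-\theta)=\sum d_iY_i(Y_i-\eta_i)$ and $X'X\ge dY_1^2$, Jensen's inequality, (1) and minimaxity give

$$d\,b(s)^2\le E[w^2X'X]\le2d\,\{b'(s)+(\tau-1)b(s)/s\}.\tag{2}$$

Thus $u(s)=s^{\tau-1}b(s)$ satisfies $2u'\ge s^{1-\tau}u^2$. As $\tau>1$, we have $u(0+)=0$, so $u$ is nonnegative and non-decreasing. If $u(s)>0$, integration of $2u'/u^2$ from $s$ to $\infty$ gives

$$2/u(s)\ge\int_s^\infty v^{1-\tau}\,dv .$$

This is impossible for $\tau\le2$. For $\tau>2$ it says that $s\,b(s)\le2(\tau-2)$. □

**THEOREM 1.** *Let $p>2$ and $\operatorname{tr}D\le2d$. If $h(Q)X$ is minimax, then $h=1$ a.e.*

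**PROOF.** Put $w=1-h$. By Lemma 1, $b\equiv0$. Then (2) gives $E[w^2X'X]=0$. □

We come to the main theorem.

**THEOREM 2.** *Let $p>2$ and $\operatorname{tr}D\ge2d$. Let $r\colon[0,\infty)\to[0,1]$ be non-decreasing and let $0\le c\le2(\tau-2)$. Then $\delta=(1-c\,r(Q)/Q)X$ is minimax.*

**PROOF.** Let $f$ be the density of $X$, and put $\psi(x)=c\,r(Q(x))/Q(x)$ for $x\ne0$ and $\psi=\psi(X)$. By the definition of $d$,

$$x'x\le d\,Q(x),\qquad x'Dx\le d^2Q(x).\tag{3}$$

Hence $\psi X'X\le cd$. Also $E\psi<\infty$, because $f$ is bounded and $p>2$. So all expectations below are finite.

Let $t\ge0$ and $A=I+tD$. By (3), $Q(Ax)=Q(x)+2t\,x'x+t^2x'Dx$ lies between $Q(x)$ and $(1+td)^2Q(x)$. Since $r$ is nonnegative and non-decreasing,

$$\psi(Ax)\ge\psi(x)/(1+td)^2 .$$

Expanding the exponent of $f$ and using $e^{-z}\ge1-z$,

$$f(Ax)=f(x)\,e^{-t\,x'(x-\theta)-t^2x'Dx/2}\ge f(x)\{1-t\,x'(x-\theta)-\tfrac12t^2x'Dx\}.$$

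Change variables and apply these two inequalities in turn:

$$E\psi=\det A\int\psi(Ax)f(Ax)\,dx\ \ge\ \frac{\det(I+tD)}{(1+td)^2}\Big\{E\psi-t\,E[\psi X'(X-\theta)]-\tfrac12t^2E[\psi X'DX]\Big\}.$$

The right side is a rational function of $t$ that equals $E\psi$ at $t=0$. Its derivative there is therefore at most zero. Since $\det(I+tD)=1+t\operatorname{tr}D+O(t^2)$, this means

$$E[\psi X'(X-\theta)]\ge(\operatorname{tr}D-2d)\,E\psi .$$

Insert this and $\psi^2X'X\le cd\,\psi$ in (1) to get

$$R(\delta,\theta)-\operatorname{tr}D\le d\,\{c-2(\tau-2)\}\,E\psi,\tag{4}$$

which is at most zero. □

The upper bound on $c$ entered only in the last line, so (4) holds for every $c\ge0$.

The next theorem shows that the bound cannot be raised. Bock proves this for constant $\phi$.

**THEOREM 3.** *Let $p>2$ and $\operatorname{tr}D\ge2d$, and let $\phi\colon[0,\infty)\to[0,\infty)$ be non-decreasing. Then $(1-\phi(Q)/Q)X$ is minimax if and only if $\sup\phi\le2(\tau-2)$.*

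**PROOF.** Sufficiency is Theorem 2. Suppose the estimator is minimax, and take $\eta=se_1$. Given $|Y_1|,Y_2,\dots,Y_p$, the conditional mean of $Y_1$ is $Y_1\tanh(sY_1)$. Therefore

$$s\,b(s)=E\big[\phi(Q)\,sY_1\tanh(sY_1)/Q\big].$$

Write $Y=Z+se_1$ with $Z$ standard normal. The integrand is nonnegative, and for each $Z$ it tends to $\sup\phi$ as $s\to\infty$. By Fatou's lemma and Lemma 1,

$$\sup\phi\le\liminf_{s\to\infty}s\,b(s)\le2(\tau-2).\qquad\square$$

Admissible members of the class come from the prior of Strawderman [12], as adapted by Bock. Fix $a<1$. Let $\lambda$ have density $(1-a)\lambda^{-a}$ on $(0,1)$, and given $\lambda$ let $\theta$ be $N(0,\lambda^{-1}(1-\lambda)D)$. Then $E[\theta\mid X,\lambda]=(1-\lambda)X$, and the posterior density of $\lambda$ is proportional to $\lambda^{p/2-a}e^{-\lambda Q/2}$. The substitution $v=\lambda Q$ shows that the Bayes estimator is

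$$\delta_a=(1-\phi_a(Q)/Q)X,\qquad\phi_a(q)=E[V\mid V<q],$$

where $V$ is chi-square with $p+2-2a$ degrees of freedom. The function $\phi_a$ increases from $0$ to $p+2-2a$. By Theorem 2, $\delta_a$ is minimax when $\tau\ge p/2+3-a$. It is also admissible, being the a.e. unique Bayes estimator for a prior with finite Bayes risk.

**THEOREM 4.** *Let $p>2$. A spherically symmetric estimator that is both minimax and proper Bayes exists if and only if $\tau>p/2+2$.*

**PROOF.** If $\tau>p/2+2$, take $\delta_a$ with $a<1$ close enough to $1$.

Now let $\tau\le p/2+2$, and suppose that $(1-w)X$ is minimax and Bayes for a proper prior. Let $M$ be the marginal density of $Y$. The Bayes risk is finite, so the estimator is a.e. the posterior mean. The posterior mean of $\eta$ is $y+\nabla\log M(y)$, as one sees by differentiating the integral that defines $M$ (see Brown [4]). Hence $\nabla\log M(y)=-w(y'y)\,y$ a.e.

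Put $F(\eta)=E_\eta\log M(Y)$. Lemma 1 gives $b(v)\le p/v$. By Lemma B, Appendix, for every unit vector $e$ and every $s\ge1$,

$$F(se)=F(e)-\int_1^sb(v)\,dv\ge-C-p\log s,$$

where $C$ does not depend on $e$. By Jensen's inequality,

$$E_\eta M(Y)\ge e^{F(\eta)}\ge e^{-C}|\eta|^{-p}\qquad(|\eta|\ge1).$$

The right side is not integrable over $|\eta|\ge1$. But $\int E_\eta M(Y)\,d\eta=\int M(y)\,dy=1$, a contradiction. □

## 3. Unknown covariance matrix

Now let $X$ be $N(\theta,\sigma^2D)$, with $D$ known and positive definite and $\sigma^2>0$ unknown. Let $S$ be independent of $X$, with $S/\sigma^2$ chi-square on $n$ degrees of freedom. The risk is

$$R_1(\delta;\theta,\sigma^2)=E|\delta(X,S)-\theta|^2/\sigma^2,$$

and the minimax value is again $\operatorname{tr}D$. The risk of an estimator $h(Q/S)X$ depends on the parameters only through $\theta/\sigma$, so we take $\sigma=1$ in the proofs.

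**THEOREM 5.** *Let $p>2$ and $\operatorname{tr}D\ge2d$. Let $r\colon[0,\infty)\to[0,1]$ be non-decreasing and let $0\le c\le2(\tau-2)/(n+2)$. Then $\delta=(1-c\,r(Q/S)\,S/Q)X$ is minimax.*

**PROOF.** Put $g(s)=c\,E[r(Q/s)/Q]$, which is nonnegative, bounded and non-increasing in $s>0$. Given $S$, apply (4) with the constant $cS$ and the function $r(\cdot/S)$. Averaging over $S$,

$$R_1-\operatorname{tr}D\le d\,E[\{cS-2(\tau-2)\}S\,g(S)]\le cd\,E[(S-n-2)S\,g(S)].$$

By monotonicity, $(S-n-2)g(S)\le(S-n-2)g(n+2)$. Since $ES^2=(n+2)ES$, the last expectation is at most zero. □

The factor $c$ is missing from the estimator in the printed statement of this theorem in [3], but it is present in the proof there.

**THEOREM 6.** *Let $p>2$ and $\operatorname{tr}D\le2d$. If $\delta=h(Q/S)X$ is minimax, then $h=1$ a.e.*

**PROOF.** The estimator $\bar\delta=E[\delta\mid X]$ is spherically symmetric, and

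$$\operatorname{tr}D\ge R_1(\delta;\theta,1)=R(\bar\delta,\theta)+E|\delta-\bar\delta|^2 .$$

Theorem 1 gives $\bar\delta=X$ a.e. Then $R(\bar\delta,\theta)=\operatorname{tr}D$, and so $\delta=\bar\delta=X$ almost surely. □

**THEOREM 7.** *Let $p>2$, $\operatorname{tr}D\ge2d$ and $c\ge0$. Then $(1-cS/Q)X$ is minimax if and only if $c\le2(\tau-2)/(n+2)$.*

**PROOF.** Put $k=c(n+2)$. Apply (1) given $S$, and use $ES=n$ and $ES^2=n(n+2)$:

$$R_1-\operatorname{tr}D=\frac n{n+2}\Big\{k^2E[X'X/Q^2]-2k\,E[X'(X-\theta)/Q]\Big\}.$$

The expression in braces is $R((1-k/Q)X,\theta)-\operatorname{tr}D$. Theorem 3 completes the proof. □

Bock's closing remark, on a wholly unknown covariance matrix with a Wishart estimate, is deduced in [3] from the case treated in Theorem 6. That deduction needs no change and is not repeated.

## APPENDIX

Two routine facts used for the converse results are recorded here. Neither is needed for Theorem 2 or Theorem 5. Throughout, $Y$ is $N(\eta,I_p)$ and $Z$ is $N(0,I_p)$.

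**LEMMA A.** *If $E_\eta|g(Y)|<\infty$ for every $\eta$, then $E_\eta g(Y)$ is a smooth function of $\eta$, with gradient $E_\eta[g(Y)(Y-\eta)]$.*

**PROOF.** We have $E_\eta g(Y)=e^{-|\eta|^2/2}E[g(Z)e^{\eta'Z}]$. For $\eta$ in a bounded set and any fixed $j$, the function $|z|^je^{\eta'z}$ is at most a constant times $\sum_i(e^{Kz_i}+e^{-Kz_i})$, for some $K$. Dominated convergence applies. □

**LEMMA B.** *Let $M$ be the marginal density of $Y$ under a proper prior $\Pi$, and suppose that $E_\eta|\nabla\log M(Y)|<\infty$ for every $\eta$. Then $F(\eta)=E_\eta\log M(Y)$ is finite and continuous, and for every unit vector $e$ and every $s\ge1$,*

$$F(se)-F(e)=\int_1^se'E_{ve}[\nabla\log M(Y)]\,dv .$$

**PROOF.** Choose $K$ with $\Pi(|\eta|\le K)>0$. Then $-C_0-(|y|+K)^2/2\le\log M(y)\le0$ for some constant $C_0$. So $F$ is finite, and it is continuous by Lemma A. Since $\log M$ is smooth,

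$$\log M(Z+se)-\log M(Z+e)=\int_1^se'\nabla\log M(Z+ve)\,dv .$$

Take expectations. Fubini's theorem applies because $E_{ve}|\nabla\log M(Y)|$ is continuous in $v$, again by Lemma A. □

## REFERENCES

[1] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[2] BISMUT, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* **56** 469–505.

[3] BOCK, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3** 209–218.

[4] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[5] BROWN, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* **70** 417–427.

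[6] EFRON, B. and MORRIS, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.

[7] HODGES, J. L., JR. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 13–22.

[8] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

[9] LEHMANN, E. L. and CASELLA, G. (1998). *Theory of Point Estimation*, 2nd ed. Springer, New York.

[10] STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

[11] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[12] STRAWDERMAN, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.

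[13] STRAWDERMAN, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 51–55.

[14] TAN, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* **21** 574–603.

[15] TIBSHIRANI, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25** 1265–1296.
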